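# From Linearly to Logarithmically Many Anchor Events: Measuring Value in Smooth Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Milli, Belli and Hardt identify the probability that a user values a recommendation by tying $n$ engagement signals to one *anchor*, such as a click on "See less often". We ask how many anchor events are needed to estimate this probability. We assume that behavior is a mixture of boundedly many Bayesian networks of bounded in-degree, and that the anchor's table is known and informative. Let $m$ be the anchor budget, which bounds the expected number of anchor events. Suppose that changing one behavior changes the within-class likelihood by a factor of at most $1/\tau$, and that the length of the log exceeds a fixed polynomial in $n$, $m$ and $1/\tau$. Then the minimax squared error is of order $\min\{1,(\log n)/m\}$. The graphs may be unknown, and the mixture need not be separated, generic or identifiable. If one behavior may be a prerequisite for another, the error is instead of order $\min\{1,n/m\}$, up to a logarithmic factor, however long the log is.

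## 1 Introduction

Milli, Belli and Hardt [1] model the value of a recommendation as a latent variable $V$ in a Bayesian network with observed behaviors $\mathbf B=(B_1,\dots,B_n)$. An anchor $A$, which is a form of explicit feedback, fixes the meaning of $V$. They prove that the posterior of $V$ is identified once the anchor's conditional probability table is known.

Their algorithm uses the anchor to fit every table in which $V$ appears. But explicit feedback is rare, while ordinary behavior is logged on every impression. Does each new behavior have to be paid for with more anchor events? Or can the behavior log do most of the work?

### 1.1 Our contributions

Throughout, behavior is a mixture of at most $k$ networks of in-degree at most $d$. The anchor's table is known and informative, and $m$ is the anchor budget (Assumptions 1 and 2). The model of [1] has $k=2$.

1. **A logarithmic upper bound.** For $\tau$-smooth models (Assumption 3) and a log of at least $(nm/\tau)^C$ records, we estimate the posterior with squared error $C(\log n)/m$. Here $C$ depends only on $k$ and $d$. The estimator is not given the graphs (Theorem 3).

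2. **A matching lower bound.** Error of order $\min\{1,2^d\log(n-d)/m\}$ is unavoidable in smooth models, even when the graph, the prior and the exact law of $\mathbf B$ are known (Theorem 4).

3. **The cost of prerequisites.** If one behavior may require another, the lower bound rises to order $\min\{1,2^d(n-d)/m\}$. For fixed $k$ and $d\ge1$, this is tight up to a logarithmic factor (Theorem 5).

The results are statistical. Our constants are very large, and we do not claim an efficient algorithm.

### 1.2 Why the behavior log helps

The log alone does not determine $V$. If $\mathbf B$ is uniform, for example, any one behavior could be the one that reflects value. We show that in smooth sparse models, all ambiguity is confined to a decision tree of bounded depth.

Fit any smooth sparse mixture that matches the log closely enough. The true posterior is then nearly a reweighting of the fitted class probabilities, with weights that depend only on the leaf of the tree (Theorem 2). The anchor has to select one of polynomially many trees and estimate a bounded number of weights.

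## 2 Related work

The anchor method of [1] builds on matrix adjustment and anchored factor models [2, 3]. Counting parameters gives error $O(n\log(nm)/m)$ in our setting, as we verify in Theorem 5. We know of no earlier bound sublinear in $n$ that holds uniformly over smooth sparse models.

Few labels suffice when the mixture itself can be recovered from unlabeled data [4, 5]. For Bayesian networks, Allman et al. [6] study recovery at generic parameters of small graphs. Gordon et al. [7] assume a known graph of bounded degree and separated components. Hirose et al. [8] estimate mixture proportions from a specified conditional independence. Our bound needs none of these conditions. The general strategy of using unlabeled data to shrink a hypothesis class appears in Balcan and Blum [9]. Eskenazis and Ivanisvili [10] learn bounded low-degree polynomials from $O(\log n)$ uniform examples. Our log-odds need not be bounded independently of $n$, and our posteriors need not have low degree.

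Our main tool, Theorem 1, is an analogue on the Boolean cube of Borel's theorem on sums of exponentials of entire functions. Its proof combines several known ideas. Markov's inequality and the querying of top-degree monomials come from Nisan, Szegedy and Smolensky [11, 12]. Applying Markov's inequality at a maximizing point follows Kothari et al. [13]. The first height estimate adapts the gap principle for unit equations [14]. The second uses a Frobenius congruence in the manner of Dobrowolski [15].

## 3 Estimation of the latent variable model with a rare anchor $A$

We observe $N$ independent records $(A,\mathbf B)$, where $\mathbf B\in\{0,1\}^n$ and $n\ge2$. Write $p$ for the law of $\mathbf B$ and $\rho(b)=\mathbb P(V=1\mid\mathbf B=b)$. The *loss* of a function $f:\{0,1\}^n\to[0,1]$ is
$$\mathcal L(f)=\mathbb E_p(f-\rho)^2 .$$
The *risk* of an estimator is its expected loss.

*Notation.* A subcube fixes some coordinates and leaves the others free. The degree of a function on a subcube is the degree of its multilinear expansion. Its *oscillation* is its maximum minus its minimum, and $\|\cdot\|_1$ is the sum of its absolute values. A positive function $g$ has *order $D$* if $\log g$ has degree at most $D$. Equivalently,
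$$\prod_{U\subseteq S}g(\mathbf 1_U)^{(-1)^{|U|}}=1\quad\text{whenever }|S|>D.\tag{1}$$
For $0<\tau\le1/2$, we call $g$ *$\tau$-smooth* if $g(x)\ge\tau g(y)$ whenever $x$ and $y$ differ in one coordinate.

**Assumption 1 (Sparse classes).** There is a latent class $Z$ with at most $k$ states, and $V\in\{0,1\}$ is a function of $Z$. Given $Z=z$, the behaviors are Markov with respect to a DAG of in-degree at most $d$. The DAG may depend on $z$.

The model of [1] has $Z=V$. Additional classes allow for unobserved user segments.

**Assumption 2 (Known, informative anchor).** We have $\mathbb P(A=1\mid Z,\mathbf B)=c_V(\mathbf B)$ for known functions $c_0,c_1$. For some $0<\alpha\le1/2$, these satisfy $c_0,c_1\le\alpha$ and $|c_1-c_0|\ge\alpha/2$ everywhere. The *anchor budget* is $m=\alpha N\ge1$.

The anchor's table is the input to Corollary 1 of [1]. By Bayes' rule, $\mathbb P(V=1\mid A=0,\mathbf B=b)$ is a known function of $\rho(b)$ with slope in $[1/2,2]$. Outside the rare event $A=1$, estimating $\rho$ is therefore equivalent to estimating the objective of [1].

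**Assumption 3 (Smoothness).** Each function $b\mapsto\mathbb P(\mathbf B=b\mid Z=z)$ is positive and $\tau$-smooth.

This holds with $\tau=\theta^{s+1}$ if all table entries are at least $\theta$ and each behavior has at most $s$ children. Under Assumptions 1 and 3, every class distribution has order $D=d+1$.

### 3.1 Conditions for linear independence

Two mixture representations of one distribution give a linear relation among their components. We first show when such relations are impossible.

A block $S\subseteq[n]$ *separates* positive functions $g_1,\dots,g_K$ if each ratio $g_i/g_j$, $i\ne j$, is nonconstant on every subcube with free set $S$. The family is *$M$-separated* if it has $M$ disjoint separating blocks.

**Lemma 1.** Let $\Phi$ map a cube to $\ell_1$, with every coordinate of degree at most $D$ and with $\|\Phi(x)\|_1\le H$ for all $x$. Fix a point $x^*$ and disjoint sets of coordinates $S_1,\dots,S_r$. For some $i$, every $y$ that agrees with $x^*$ outside $S_i$ satisfies
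$$\|\Phi(y)-\Phi(x^*)\|_1\le 6D^2H/\sqrt r .$$

*Proof.* For each $i$, let $y_i$ maximize the left side, and put $\Delta_i=\Phi(y_i)-\Phi(x^*)$. The function
$$\Psi(s)=\Phi\Big(x^*+\sum_is_i(y_i-x^*)\Big),\qquad s\in\{0,1\}^r,$$
has degree at most $D$. By convexity, its multilinear extension has norm at most $H$ on $[0,1]^r$.

For $I\subseteq[r]$, the derivative of $t\mapsto\Psi(t\mathbf 1_I)$ at zero is $\sum_{i\in I}\Delta_i$. Markov's inequality says that a real polynomial of degree $D$ bounded by $H$ on $[0,1]$ has derivative bounded by $2D^2H$ there. Applying it after a norming functional gives $\|\sum_{i\in I}\Delta_i\|_1\le2D^2H$. Hence every signed sum of the $\Delta_i$ has norm at most $4D^2H$.

For random signs, Khintchine's inequality gives
$$\mathbb E\Big|\sum_i\pm a_i\Big|\ge\frac{\|a\|_2}{\sqrt2}\ge\frac{\|a\|_1}{\sqrt{2r}} .$$
Summing over the coordinates of $\Phi$ yields $\sum_i\|\Delta_i\|_1\le4\sqrt{2r}\,D^2H$. Take the smallest term. ∎

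We use the following standard facts about heights [16, Chapter 1]. A number field $F$ has absolute values $|\cdot|_w$, extending the usual ones on $\mathbb Q$, and weights $\mu_w>0$ with these properties:

- The archimedean weights sum to one. So do the weights of the places above any prime $\ell$.
- For $a\neq0$, we have $\sum_w\mu_w\log|a|_w=0$, with finitely many nonzero terms (the product formula).
- If $|a|_w=1$ for all $w$, then $a$ is a root of unity (Kronecker's theorem).

The height $h(z)=\sum_w\mu_w\log\max_j|z_j|_w$ of a nonzero $z\in F^K$ is invariant under scaling. If all entries of $z$ are nonzero, put
$$\lambda(z)=\big(\mu_w\log|z_j/z_1|_w\big)_{w,j}.$$
Then $\lambda$ turns coordinatewise products into sums, and
$$h(z)\le\|\lambda(z)\|_1\le2K\,h(z).\tag{2}$$
To see this, scale so that $z_1=1$. The first inequality is immediate. For the second, the product formula gives, for each $j$,
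$$\sum_w\mu_w\big|\log|z_j|_w\big|=2\sum_w\mu_w\max\{0,\log|z_j|_w\}\le2h(z).$$

**Theorem 1.** For all $K,D\ge1$ there is $M=M(K,D)=O_K(D^{8(K-1)})$ such that every $M$-separated family of at most $K$ positive functions of order $D$ is linearly independent. The dimension of the cube is arbitrary.

*Proof.* Take $M(1,D)=1$. For $K\ge2$, let $M'=M(K-1,D)$ and set
$$R=8K\log K!,\qquad r_1=(24K^2D^2)^2,\qquad r_2=(6D^2K!\,e^{2KR})^2,\qquad M=r_1r_2M'.$$
Suppose that $g=(g_1,\dots,g_K)$ is $M$-separated and dependent.

*Step 1: we may assume that the values are algebraic.* Consider positivity, the identities (1), separation by the given blocks, and the vanishing of all $K\times K$ minors. Together they form a Boolean combination of polynomial conditions over $\mathbb Z$ on the values $g_j(x)$. By Tarski's transfer principle [17], such a system has a real algebraic solution if it has a real one.

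So assume that all values lie in a number field $F\subset\mathbb R$. Applying $\log|\cdot|_w$ to (1) shows that every coordinate of $x\mapsto\lambda(g(x))$ has degree at most $D$.

*Step 2: dependence bounds the heights.* We claim that every dependent, $r_1M'$-separated family $f$ of $K$ positive $F$-valued functions of order $D$ satisfies
$$\|\lambda(f(x))-\lambda(f(y))\|_1\le R\quad\text{for all }x,y.\tag{3}$$

Choose a nontrivial relation $\sum_ja_jf_j=0$ over $F$. By induction, every $a_j$ is nonzero. Put $\Phi(x)=\lambda(af(x))$, with the product taken coordinatewise. Let $x^*$ maximize $\|\Phi\|_1$, and call the maximum $H$.

Group the separating blocks into $r_1$ groups of $M'$, and apply Lemma 1 to the unions of the groups. We obtain a subcube $Q\ni x^*$ on which $f$ is $M'$-separated and on which $z(y)=f(y)/f(x^*)$ satisfies
$$h(z(y))\le\|\Phi(y)-\Phi(x^*)\|_1\le H/(4K^2).$$

By induction, there are $y_1,\dots,y_{K-1}\in Q$ for which the vectors $z(y_i)$ are independent. The vector $af(x^*)$ is orthogonal to all of them. It is therefore proportional to their vector of signed maximal minors. Expanding the minors at each place gives
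$$h(af(x^*))\le\log K!+\sum_ih(z(y_i))\le\log K!+H/(4K).$$
By (2), $H\le2K\log K!+H/2$. Thus $2H\le R$, which proves (3).

*Step 3: small heights can be amplified.* Rescale the functions so that $g(x_0)=(1,\dots,1)$ at some point $x_0$. By (3), $\|\lambda(g(x))\|_1\le R$ everywhere. Apply Lemma 1 at $x_0$ to $r_2$ groups of $r_1M'$ blocks. We obtain a subcube $Q\ni x_0$ on which $g$ is $r_1M'$-separated and
$$\delta:=\max_{y\in Q}\|\lambda(g(y))\|_1\le\frac{R}{K!\,e^{2KR}} .$$
Somewhere on $Q$, the ratio $g_2/g_1$ is a positive real number other than one. Kronecker's theorem gives $\delta>0$. By Bertrand's postulate, there is a prime $\ell$ with $R/\delta<\ell\le2R/\delta$.

Take any $y_1,\dots,y_K\in Q$ and put $X_{ij}=g_j(y_i)$, so that $\det X=0$. There is a polynomial identity
$$\det(X_{ij}^{\ell})=(\det X)^\ell+\ell\,P(X),$$
where $P$ has integer coefficients and is homogeneous of degree $\ell$ in each row.

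Write $\Delta=\det(X_{ij}^\ell)$ and $\pi_w=\prod_i\max_j|X_{ij}|_w$. At nonarchimedean places, the identity gives $|\Delta|_w\le|\ell|_w\pi_w^\ell$. At archimedean places, direct expansion gives $|\Delta|_w\le K!\,\pi_w^\ell$. If $\Delta\ne0$, the product formula would imply
$$0\le\log K!-\log\ell+\ell\sum_ih(g(y_i))\le\log K!-\log\ell+2KR<0 .$$

Hence every such $\Delta$ vanishes, and $g_1^\ell,\dots,g_K^\ell$ are dependent on $Q$. They still have order $D$ and are $r_1M'$-separated there. Applying (3) to them gives $\ell\delta\le R$, contrary to the choice of $\ell$. ∎

The theorem fails for complex exponents. The functions $1$, $(-1)^{|x|}$ and $i^{|x|^2}$ are exponentials of polynomials of degree at most two, and every coordinate separates them. Yet they are dependent, since each is a function of the parity of $x$.

Theorem 1 involves boundedly many blocks. For blocks of bounded size, this gives a stable version with no dependence on $n$.

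**Corollary 1.** There is $\kappa=\kappa(K,D)\ge1$ with the following property. Let $g_1,\dots,g_s$, with $s\le K$, be $\tau$-smooth functions of order $D$, and let $0<\beta\le1$. Suppose there are $M(K,D)$ disjoint blocks, each of size at most $K^2D$, such that every $\log(g_i/g_j)$, $i\neq j$, has oscillation at least $\beta$ on every subcube whose free set is one of the blocks. Then for all real $a_j$,
$$\Big\|\sum_ja_jg_j\Big\|_1\ge(\beta\tau)^\kappa\sum_j|a_j|\,\|g_j\|_1 .$$

*Proof.* Both sides add over the subcubes whose free set is the union of the blocks. So we may assume that the cube has dimension at most $MK^2D$. There are then finitely many choices of $s$, the dimension and the blocks. Fix one.

For $0<t\le1/2$, consider all $(g,a)$ such that:

- each $g_j$ has order $D$, is $t$-smooth and has $\|g_j\|_1=1$;
- $\sum_j|a_j|=1$;
- on each block subcube, $\max(g_i/g_j)\ge(1+t)\min(g_i/g_j)$ for $i\ne j$.

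Smoothness bounds the values of $g_j$ away from zero, so this set is compact. Let $\varphi(t)$ be the minimum of $\|\sum_ja_jg_j\|_1$ over it, or one if it is empty.

Theorem 1 gives $\varphi(t)>0$. The function $\varphi$ is nondecreasing, and it is semialgebraic by (1) and quantifier elimination. A positive semialgebraic function is bounded below by a power of $t$ near zero [17, §2.6]. Hence $\varphi(t)\ge t^\kappa$ on $(0,1/2]$ for large enough $\kappa$. Take $t=\beta\tau$ and rescale. ∎

### 3.2 What the behavior log leaves undetermined

The next theorem assumes no separation. Its proof builds a tree on whose leaves any two components are either nearly proportional or separated.

**Theorem 2.** For all $k,D\ge1$ there are $T=O_k(D^{16k})$ and $C_1=C_1(k,D)\ge1$ such that the following holds. Let $p=\sum_{j=1}^kp_j$ and $q=\sum_{j=1}^kq_j$ be probability distributions on $\{0,1\}^n$, where all $p_j$ and $q_j$ are $\tau$-smooth and have order $D$. Let $p_*$ be the sum of any subset of the $p_j$. Suppose that $0<\varepsilon\le1$ and
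$$\|p-q\|_1\le(\varepsilon\tau/n)^{C_1}.$$
Then there are a decision tree of depth at most $T$ and weights $u_{\Lambda,j}\in[0,1]$ such that
$$\psi(b)=\sum_{j=1}^ku_{\Lambda(b),j}\,\frac{q_j(b)}{q(b)}\qquad\text{satisfies}\qquad\mathbb E_p\Big|\frac{p_*}{p}-\psi\Big|\le\varepsilon .$$
Here $\Lambda(b)$ is the leaf containing $b$.

*Proof.* Put $K=2k$. List the $p_j$ and $q_j$ together as $g_1,\dots,g_K$, and write $f_{ij}=\log(g_i/g_j)$ for $i<j$. Set
$$L=M(K,D)K^2D,\qquad\kappa'=(D+2)\kappa,\qquad E=L+2D+\kappa'+3 .$$
We use the decreasing scales $\gamma_t=\eta^{E^t}$, where $\eta=\varepsilon\tau/n\le1/4$.

*Growing the tree.* Each node carries an index $t$ and integers $r_{ij}\ge0$. We maintain the following invariant: on the node's subcube, every coefficient of $f_{ij}$ of degree greater than $r_{ij}$ has magnitude at most $\gamma_t$. At the root, all $r_{ij}=D$ and $t=t_0:=K^2D+1$.

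Call a monomial of $f_{ij}$ *heavy* if its degree is $r_{ij}\ge1$ and its coefficient exceeds $\gamma_{t-1}$ in magnitude. Suppose that for some pair with $r_{ij}\ge1$, a set of at most $L$ coordinates meets all heavy monomials. The set may be empty. Query it, decrease that $r_{ij}$ by one, and decrease $t$ by two. If there is no such pair, stop.

The invariant is preserved. Each coefficient that must now be bounded is a sum of at most $2^L$ old coefficients, each of magnitude at most $\gamma_{t-1}$, and $2^L\gamma_{t-1}\le\gamma_{t-2}$. A path has at most $K^2D/2$ rounds. So $t\ge1$ throughout, and the depth is at most $T=LK^2D$.

*The structure of a leaf.* Fix a leaf $\Lambda$ with index $t$. Put $\gamma=\gamma_{t-1}$ and $\omega=\gamma^{E-D}$. Each of $4$, $n$, $1/\tau$ and $1/\varepsilon$ is at most $1/\gamma$. There are at most $n^D$ nonconstant monomials of degree at most $D$, and $n^D\gamma_t\le\omega$.

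Call a pair *close* if $r_{ij}=0$, and *far* otherwise. For a close pair, $f_{ij}$ has oscillation at most $\omega$ on $\Lambda$.

For a far pair, take a heavy monomial $S$. However the other coordinates of $\Lambda$ are fixed, the coefficient of $S$ keeps magnitude at least $\gamma-\omega\ge\gamma/2$. This coefficient is a sum of at most $2^{D-1}$ differences of values. Hence $f_{ij}$ has oscillation at least $2^{-D}\gamma\ge\gamma^{D+1}$ on every subcube of $\Lambda$ in which $S$ is free.

Since $2\omega<\gamma^{D+1}$, closeness is an equivalence relation. Choose one representative $g_c$ from each class $c$.

No set of at most $L$ coordinates meets all heavy monomials of a far pair. We can therefore greedily form $M(K,D)$ disjoint blocks, each the union of one heavy monomial for every far pair. Writing $\|\cdot\|_\Lambda$ for the $\ell_1$ norm on $\Lambda$, Corollary 1 with $\beta=\gamma^{D+1}$ gives
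$$\sum_c|a_c|\,\|g_c\|_\Lambda\le\gamma^{-\kappa'}\Big\|\sum_ca_cg_c\Big\|_\Lambda\quad\text{for all real }a_c.\tag{4}$$

*Choosing the weights.* For $j\in c$, let $\theta_j$ be the value of $g_j/g_c$ at one point of $\Lambda$. Then $|g_j-\theta_jg_c|\le2\omega g_j$ on $\Lambda$.

Let $P_c$, $P_c^*$ and $Q_c$ be the sums of $\theta_j$ over the members of $c$ that occur in $p$, $p_*$ and $q$, respectively. Give every component of $q$ in $c$ the weight $u_c=P_c^*/P_c$, or zero if $P_c=0$. In both cases $|P_c^*-u_cQ_c|\le|P_c-Q_c|$. Applying (4) with $a_c=P_c-Q_c$ yields
$$\begin{aligned}
\|p_*-\psi q\|_\Lambda&\le2\omega\|p+q\|_\Lambda+\gamma^{-\kappa'}\big(\|p-q\|_\Lambda+2\omega\|p+q\|_\Lambda\big)\\
&\le\gamma_{t_0}^{-\kappa'}\|p-q\|_\Lambda+\tfrac{\varepsilon}{4}\|p+q\|_\Lambda .
\end{aligned}$$
The last line uses $4\omega\gamma^{-\kappa'}\le4\gamma^3\le\varepsilon/4$.

Take $C_1=\kappa'E^{t_0}+2$ and sum over the leaves. This gives $\|p_*-\psi q\|_1\le\eta^2+\varepsilon/2$. Since $0\le\psi\le1$, replacing $q$ by $p$ adds at most $\|p-q\|_1\le\eta^2$. Finally, $2\eta^2\le\varepsilon/2$. ∎

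### 3.3 Algorithm for estimation

Matrix adjustment turns the anchor into the response
$$Y=\frac{A-c_0(\mathbf B)}{c_1(\mathbf B)-c_0(\mathbf B)} .$$
Assumption 2 gives $\mathbb E[Y\mid\mathbf B]=\rho(\mathbf B)$, $|Y|\le2/\alpha$ and $\operatorname{Var}(Y\mid\mathbf B)\le4/\alpha$. The following selection bound is standard.

**Lemma 2.** Let $\mathcal F$ be a finite set of $[0,1]$-valued functions. If $\hat f\in\mathcal F$ minimizes the average of $(Y-f(\mathbf B))^2$ over $N'$ independent records, then
$$\mathbb E\,\mathcal L(\hat f)\le3\min_{f\in\mathcal F}\mathcal L(f)+O\Big(\frac{\log(2|\mathcal F|)}{\alpha N'}\Big).$$

*Proof.* The variable
$$X_f=(Y-f)^2-(Y-\rho)^2=(\rho-f)(2Y-f-\rho)$$
has mean $\mathcal L(f)$, magnitude at most $6/\alpha$ and second moment at most $17\mathcal L(f)/\alpha$. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-t}$, the empirical mean of every $X_f$ differs from $\mathcal L(f)$ by at most
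$$\frac{\mathcal L(f)}2+O\Big(\frac{\log(2|\mathcal F|)+t}{\alpha N'}\Big).$$
Compare $\hat f$ with the best $f$, and integrate over $t$. ∎

The estimator is given $k$, $d$, $\tau$, $\alpha$ and the anchor's table. It sets $D=d+1$ and splits the log into three parts of size $N'=\lfloor N/3\rfloor$.

1. **Fit a mixture.** On the first part, ignore $A$. Estimate $p$ by a sum $q=\sum_{j=1}^kq_j$ of $\tau$-smooth functions of order $D$, using the minimum-distance method specified in the proof below.

2. **Fit the weights.** For each decision tree of depth at most $T$, define the features $\phi_{\Lambda,j}(b)=\mathbf 1\{b\in\Lambda\}\,q_j(b)/q(b)$. Put
$$G=\mathbb E_q[\phi\phi^\top]+I/m,\qquad\hat u=G^{-1}\,\overline{Y\phi(\mathbf B)},$$
where the bar is the average over the second part. The tree's candidate is $\hat u^\top\phi$, clipped to $[0,1]$.

3. **Select a tree.** Choose among the candidates by least squares on the third part.

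**Theorem 3.** There is $C=C(k,d)$ such that, under Assumptions 1–3 and $N\ge(nm/\tau)^C$, this estimator has risk at most $C(\log n)/m$.

*Proof.* Implied constants depend only on $k$ and $d$. Put $p_z(b)=\mathbb P(\mathbf B=b,Z=z)$. By discarding empty classes and splitting others, we may assume that there are exactly $k$ classes, all of positive probability.

*The mixture.* For a $\tau$-smooth $g$ of order $D$, every nonconstant coefficient of $\log g$ has magnitude at most $2^D\log(1/\tau)$. Bin these coefficients at width $1/(Nn^D)$ and the mixture weights at width $1/N$. Choose one admissible mixture from each nonempty bin. The resulting set $\mathcal Q$ is an $O(1/N)$-net in $\ell_1$, and $\log|\mathcal Q|=O(n^D\log(nN/\tau))$.

The minimum-distance estimator over a finite set $\mathcal Q$ satisfies [18, Chapters 6–7]
$$\mathbb E\|p-q\|_1\le3\min_{q'\in\mathcal Q}\|p-q'\|_1+O\Big(\sqrt{\log(2|\mathcal Q|)/N'}\Big).$$
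Here the right side is $O((n/\tau)^DN^{-1/3})$. For large enough $C$, it follows that
$$\|p-q\|_1\le\big(\tau/(nm)\big)^{C_1}\le1/m$$
with probability at least $1-1/m$. The complementary event adds at most $1/m$ to the risk. Condition on a first part for which the bound holds.

*The weights.* Apply Theorem 2 with $\varepsilon=1/m$ and $p_*(b)=\mathbb P(\mathbf B=b,V=1)$. For some tree,
$$\rho=u^\top\phi+e,\qquad u\in[0,1]^s,\quad s\le k2^T,\quad|e|\le1,\quad\mathbb E_p|e|\le1/m .$$
Let $\Sigma=\mathbb E_p[\phi\phi^\top]$. Since $\|\phi\|_2\le1$, we have $\Sigma\preceq G$ and $\|G-\Sigma\|\le2/m$. With $\xi=\overline{Y\phi}-\mathbb E[Y\phi]$,
$$\hat u-u=G^{-1}\big((\Sigma-G)u+\mathbb E_p[e\phi]+\xi\big).$$
Use $G\succeq I/m$ and $\mathbb E[Y^2\mid\mathbf B]\le5/\alpha$ to obtain
$$\mathbb E\big[(\hat u-u)^\top\Sigma(\hat u-u)\big]\le2m\Big(\frac{2\sqrt s+1}{m}\Big)^2+\frac{10\operatorname{tr}(G^{-1}\Sigma)}{\alpha N'}=O(s/m).$$
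Also $\mathbb E_pe^2\le1/m$, and clipping cannot increase the error. This tree's candidate therefore has risk $O(1/m)$.

*The selection.* There are at most $(n+1)^{2^T}$ trees. Lemma 2, applied conditionally on the first two parts, completes the proof. ∎

## 4 Lower bounds

All models in this section have $Z=V$ and a uniform prior. The anchor's only parent is $V$, with $c_0=\alpha$ and $c_1=0$. Thus $\mathbb P(V=1\mid A=1)=0$, as in the Twitter study of [1], and all three anchor assumptions of that paper hold. The expected number of anchor events is $m/2$.

We use the methods of Fano and Assouad [19], together with the bound
$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a')\big)\le\frac{(a-a')^2}{a'(1-a')} .$$

**Theorem 4.** Let $n\ge d+4$. There is a family of $\frac13$-smooth models with a common DAG, at most $d$ observed parents per behavior, and uniform $p$, on which every estimator has worst-case risk at least
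$$\frac1{128}\min\Big\{1,\frac{2^d\log(n-d)}{m}\Big\}.$$

*Proof.* Let the first $d$ behaviors be independent fair bits, independent of $V$. Call their value $x$ the *context*, and make them parents of all other behaviors. For each context, choose one of the other $n-d$ behaviors, $j_x$. In context $x$, this behavior equals $V$ with probability $\frac12+\delta$, and the rest are independent fair bits. Set
$$\delta^2=\frac1{16}\min\Big\{1,\frac{2^d\log(n-d)}m\Big\}.$$
Then $p$ is uniform and $\rho(b)=\frac12+\delta(2b_{j_x}-1)\in[\frac14,\frac34]$. Both classes are therefore $\frac13$-smooth.

Draw the $j_x$ independently and uniformly. Fix $x$ and condition on the other indices. Compare each remaining model with the law that has $\rho=\frac12$ in context $x$. The divergence over all $N$ records is at most $4m\delta^22^{-d}\le\frac14\log(n-d)$. By Fano's inequality, any guess of $j_x$ errs with probability at least
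$$1-\frac14-\frac{\log2}{\log(n-d)}\ge\frac14 .$$

Within context $x$, distinct candidate posteriors have squared distance $2\delta^2$. If the candidate nearest to an estimate is wrong, the estimate has conditional loss at least $\delta^2/2$. Averaging over contexts gives risk at least $\delta^2/8$. ∎

**Corollary 2.** Fix $k\ge2$ and $d\ge0$. Suppose that $\tau\le1/3$, $n\ge d+4$ and $N\ge(nm/\tau)^C$. The minimax risk under Assumptions 1–3, for the worst admissible anchor table, is $\Theta(\min\{1,(\log n)/m\})$.

*Proof.* Combine Theorems 3 and 4, noting that the loss never exceeds one. ∎

The same conclusion holds for $1/3<\tau\le1/2$. Halving $\delta$ in the proof of Theorem 4 makes the models $\frac12$-smooth and loses only a factor of four.

We now drop smoothness. Prerequisites occur in the network of [1]: a reply requires a click or an open, and lingering for twelve seconds requires lingering for six. A long chain of prerequisites removes the benefit of the behavior log.

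**Theorem 5.** Let $d\ge1$ and $n\ge d+1$. There is an absolute constant $c>0$ such that the following hold.

(a) There is a family of models with a common DAG, at most $d$ observed parents per behavior, and a common $p$, on which every estimator has worst-case risk at least $c\min\{1,2^d(n-d)/m\}$.

(b) If $\tau\le c/(nN)^4$, then every estimator has worst-case risk at least $c\min\{1,n/m\}$ over $\tau$-smooth models whose behaviors form a known chain.

(c) Under Assumptions 1 and 2 alone, some estimator has risk $O_{k,d}(n\log(nm)/m)$.

*Proof.* (a) Put a complete DAG on $d-1$ context behaviors. Arrange the others in a chain, and make the context behaviors parents of every chain node. Let $V$ be a parent of all behaviors. Require that a chain behavior occur only if its predecessor does.

There are $J=2^{d-1}(n-d+2)\ge3$ permitted patterns. Every distribution on them is Markov with respect to the DAG on the behaviors. Indeed, a one in the chain determines all earlier chain entries, and a zero determines all later ones.

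Let $p$ be uniform on the permitted patterns, and form $\lfloor J/2\rfloor$ disjoint pairs of patterns. On pair $i$, let $\rho$ take the values $\frac12+\sigma_i\delta$ and $\frac12-\sigma_i\delta$, where $\sigma_i\in\{-1,1\}$ and
$$\delta^2=\min\Big\{\frac1{16},\frac{J}{256m}\Big\}.$$
Set $\rho=\frac12$ on any leftover pattern. Every choice of signs defines a valid model with a uniform prior.

Changing one sign changes the law of the log by divergence at most $128m\delta^2/J\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. With uniformly random signs, each sign is therefore guessed wrongly with probability at least $\frac14$. If signs are guessed by taking the candidate nearest to the estimate, each error costs loss at least $2\delta^2/J$. The risk is at least
$$\lfloor J/2\rfloor\,\frac{\delta^2}{2J}\ge\frac{\delta^2}6 .$$

(b) Take the family in (a) with $d=1$. Replace each entry $\mathbb P(B_{i+1}=1\mid B_i=0,V)=0$ by $\theta=\sqrt\tau$, adjusting its complement. The other entries are at least $1/(2n+2)$, which exceeds $\theta$ for small $c$. Changing one behavior affects at most two factors, so the new models are $\tau$-smooth.

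The joint law of $(V,A,\mathbf B)$ moves by at most $n\theta$ in total variation. Since
$$\mathcal L(f)=\mathbb E(f(\mathbf B)-V)^2-\min_{f'}\mathbb E(f'(\mathbf B)-V)^2,$$
where $f'$ ranges over $[0,1]$-valued functions, each loss moves by at most $2n\theta$. Each risk therefore moves by at most $3Nn\theta\le3\sqrt c/N$. We have $1/N\le\min\{1,n/m\}$, and the bound proved in (a) is at least $\min\{1,n/m\}/1536$. The claim follows for small enough $c$.

(c) Enumerate the DAGs and the maps from $Z$ to $V$. Discretize all table entries and class weights at spacing $1/\lceil nm\rceil$. This produces $\exp(O_{k,d}(n\log(nm)))$ models, one of which is within $O_{k,d}(1/m)$ of the true law of $(V,\mathbf B)$. If $p'$ and $\rho'$ are its marginal and posterior, then
$$\mathcal L(\rho')\le\|\rho p-\rho'p\|_1\le\|\rho p-\rho'p'\|_1+\|p-p'\|_1=O_{k,d}(1/m).$$
Apply Lemma 2 to the posteriors of these models, setting each to zero where it is undefined. ∎

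## 5 Assessing the assumptions

**Smoothness.** The parameter $\tau$ affects the required length of the log, but not the error bound of Theorem 3. Theorem 5(b) shows that some polynomial dependence of the length on $1/\tau$ is necessary. A behavior with many children can make $\tau$ very small. Theorem 3 does not cover hard prerequisites, so it does not apply directly to the Twitter network.

**Rarity of the anchor.** The condition $N\ge(nm/\tau)^C$ describes a very rare anchor. A more frequent anchor can be thinned by discarding its events at random, which preserves Assumption 2 with a smaller $\alpha$. Under Assumptions 1–3, risk $\varepsilon$ is therefore attainable from an anchor budget of order $(\log n)/\varepsilon$ and a log of length polynomial in $n$, $1/\varepsilon$ and $1/\tau$.

**Constants and computation.** The rate in Corollary 2 is sharp in $n$ and $m$. Its dependence on $d$ is not settled: for fixed $k$, the factor multiplying $(\log n)/m$ lies between order $2^d$ and $2^{\mathrm{poly}(d)}$. The exponent in the required log length comes from Corollary 1 and is not explicit. Our mixture fit is an exhaustive search. We leave open whether an efficient estimator attains the same rate.

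## 6 Summary

In a smooth sparse model, a polynomially long behavior log determines value up to a shallow decision tree and its leaf weights. A known, informative anchor then needs a budget of order $\log n$ to reach a fixed small error, and no method can use less in the worst case. With prerequisites among behaviors, the required budget grows at least linearly in $n$, even when the distribution of behavior is known exactly.

## References

[1] S. Milli, L. Belli and M. Hardt. From optimizing engagement to measuring value. *FAccT*, 2021.

[2] M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

[3] Y. Halpern, S. Horng and D. Sontag. Anchored discrete factor analysis. arXiv:1511.03299, 2015.

[4] V. Castelli and T. Cover. On the exponential value of labeled samples. *Pattern Recognition Letters*, 1995.

[5] C. Dan, L. Leqi, B. Aragam, P. Ravikumar and E. Xing. The sample complexity of semi-supervised learning with nonparametric mixture models. *NeurIPS*, 2018.

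[6] E. Allman, J. Rhodes, E. Stanghellini and M. Valtorta. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 2015.

[7] S. Gordon, B. Mazaheri, Y. Rabani and L. Schulman. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.

[8] Y. Hirose, A. Narahara and T. Kanamori. Mixture proportion estimation and weakly-supervised kernel test for conditional independence. *AISTATS*, 2026.

[9] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 2010.

[10] A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.

[11] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[12] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 2002.

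[13] R. Kothari, M. Kovacs-Deak, D. Wang and R. Z. Yang. Rational degree is polynomially related to degree. arXiv:2601.08727, 2026.

[14] F. Beukers and H. P. Schlickewei. The equation $x+y=1$ in finitely generated groups. *Acta Arithmetica*, 1996.

[15] E. Dobrowolski. On a question of Lehmer and the number of irreducible factors of a polynomial. *Acta Arithmetica*, 1979.

[16] E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[17] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[18] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
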